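\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\none}{\textit{NONE}}

\begin{document}
\title{Crowdsourcing Arbitrary Features:\\ Optimal Bounds for Adaptively Chosen Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zou, Chaudhuri and Kalai proposed discovering the features of a data set by asking a crowd what two out of three examples have in common, and analyzed the method for hierarchical and for independent features. We determine its complexity with no assumption on the features. With $N$ examples and $r$ rounds of adaptivity, $\Theta(N^{2+1/r})$ queries are necessary and sufficient to find every identifiable feature. For $k$-out-of-$n$ queries the answer is $\Theta(N^{d+(n-d)/r})$, where $d=\max(k,n-k)$. With unlimited rounds, a deterministic algorithm wastes, on every data set, at most a constant factor more queries than any correct algorithm. We also give nearly tight bounds for features with many disjoint witnesses, and for crowds that name features in proportion to their salience.
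\end{abstract}

\section{Introduction}

A data set becomes much easier to explore once its examples are described by named features, and people are good at supplying such features when they are shown a comparison. Zou, Chaudhuri and Kalai \cite{zck} built a model of feature discovery on this observation. A worker sees three of the $N$ examples and either names a feature present in exactly two of them or answers \none. Each new feature is then labeled on all the examples. The goal is to discover the $M$ hidden features with few of these ``2/3 queries.'' They showed that adaptivity saves a great deal when the features form a tree, and also when they are independent.

As they point out, real features are neither. Faces, for instance, have nested features, unrelated features, and many that are merely correlated. This paper asks what feature discovery costs when the features are arbitrary, and how much adaptivity it requires. The only features that we can be sure of hearing are the \emph{identifiable} ones, each of which is the only valid answer to some query. Asking all $\binom N3$ triples finds them, and the Adaptive Triple algorithm of \cite{zck} is no better than that in the worst case.

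Why should one be able to do better? The reason is that \none\ is an informative answer. If no feature is present in exactly two of $x,y,z$, then the pairs $xy$, $xz$ and $yz$ have the same features in common. Such equalities are transitive. For example, if three of the four triples on a set of four examples yield \none, so must the fourth. There are only $\binom N2$ pairs, and this turns out to limit the number of useful queries of either kind.

Our main result, Theorem~\ref{thm:rounds}, is that with $r$ rounds of queries the worst-case complexity is
\[ \Theta\bigl(N^{2+1/r}\bigr), \]
with constants independent of $r$. Thus a second round reduces $N^3$ to $N^{5/2}$, and $\Theta(\log N)$ rounds are necessary and sufficient to reach $O(N^2)$. The lower bound applies to randomized algorithms. The theorem covers every query of the form ``name a feature present in between $a$ and $b$ of these $n$ examples,'' for $1\le a\le b<n$. With unlimited rounds we also determine the cost of each individual data set (Theorem~\ref{thm:inst}). For triples, the least possible number of wasted queries is, within a factor of $4.5$, the number of pairs that lie in some triple whose answer is \none.

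The quadratic cost comes from features that depend on a handful of examples. We show that all features with $m$ disjoint witnessing triples can be found with $M+\tilde O(N^2/m)$ queries (Theorem~\ref{thm:anchor}). For $m=\varepsilon N$, the overhead is about the number of labels needed for $1/\varepsilon$ features. This is nearly tight even when $M=O(\log N)$ (Theorem~\ref{thm:rs}), so no bound polynomial in $M$ and $1/\varepsilon$ holds in general. On the other hand, a single algorithm is polynomially competitive on every data set (Theorem~\ref{thm:univ}), and on sparse data its cost does not depend on $N$.

Finally, we take up the modeling of salience, a direction proposed in \cite{zck}. Suppose that workers name features with probability proportional to their salience. If the salience of a discovered feature can be rated, then $\tilde O((M+N^2)/\gamma)$ queries find every feature that some triple elicits with probability $\gamma$ (Theorem~\ref{thm:luce}). Without ratings, $\Omega(N^3)$ queries are needed.

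Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:arb} proves the main results. Sections~\ref{sec:robust} and~\ref{sec:sal} treat robust and salient features, and Section~\ref{sec:other} compares our queries with left-right queries.

\section{Related work}\label{sec:rel}

The model and the notion of identifiability are from \cite{zck}, which builds on the comparative queries of Patterson and Hays \cite{ph}. Emamjomeh-Zadeh and Kempe \cite{ek} learn hierarchies from triple queries whose answers do not name features. We know of no earlier analysis of the model of \cite{zck} for arbitrary features.

The closest technique comes from constraint satisfaction. A \none\ answer is a constraint that every feature satisfies. Constraints described by polynomials of degree $d$ have equivalent subsystems of size $O(N^d)$, by a rank argument \cite{jp,cjp,lw}. The associated parameters, non-redundancy and chain length, arise in learning constraint networks \cite{bck} and in sparsification \cite{bg}. Sharma and Velusamy \cite{sv} compute the non-redundancy of almost all symmetric constraints of arity at most five. Our worst-case bound for unlimited rounds is an adaptation of this rank argument. The rule of asking only what is neither implied nor refuted is that of attribute exploration \cite{gw,borch}. These works do not give the dependence on rounds, or our bounds for individual data sets.

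Rounds have been studied for learning a partition from same-cluster queries. There, $O(\log\log N)$ rounds give the optimal deterministic query complexity \cite{bms}, and randomized algorithms come close to it in a constant number of rounds \cite{cds}. Our lower bound shows that feature discovery behaves differently. Our upper bound uses the sample-and-filter method of Clarkson \cite{clarkson} and Lattanzi \emph{et al.} \cite{lmsv}.

We borrow several other ideas. Ruzsa--Szemer\'edi graphs \cite{rs} were used for lower bounds in property testing by Fischer \emph{et al.} \cite{flnrrs}. A minimax dichotomy like the one in Theorem~\ref{thm:univ} appears in \cite{bg}. We also use color-coding \cite{ayz}, Kruskal's greedy rule \cite{kruskal} and Luce's choice model \cite{luce}.

\section{Preliminaries and Definitions}\label{sec:prelim}

Let $X$ be a set of $N$ examples. We identify a feature with the set of examples that have it, so a data set is an unknown family $\F$ of $M$ subsets of $X$. The number $M$ is also unknown. Fix integers $1\le a\le b\le n-1$, and assume $N\ge 2n$. Implied constants depend only on $n$ unless marked otherwise.

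\begin{definition}
A \textbf{query} is a set $t$ of $n$ distinct examples. A set $f\subseteq X$ \textbf{distinguishes} $t$ if $a\le|f\cap t|\le b$. The answer to $t$ is a feature of $\F$ that distinguishes it. If there is no such feature, the answer is \none\ and $t$ is called \textbf{null}.
\end{definition}

A $k$-out-of-$n$ query has $a=b=k$. Put $d=\max(a,n-b)$ and $D=\binom Nd$. Complementing all features exchanges the roles of $a$ and $n-b$, so we assume throughout that
\[ d=a\ \ge\ c:=n-b\ \ge\ 1. \]
For 2/3 queries, $d=2$ and $c=1$.

A feature is \emph{discovered} when it is given as an answer. Its labels then become known, and as in \cite{zck} we do not count the cost of labeling. A query is \emph{wasted} if it does not discover a new feature.

An algorithm submits its queries in \emph{rounds}, and sees the answers at the end of each round. A \emph{crowd} is any rule, possibly randomized, for choosing among the valid answers. It answers the queries in order, and its choice may depend on the data set, the query, the round and everything that came earlier. A crowd is \emph{homogeneous} if it always gives the first valid answer in a fixed order of the features.

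\begin{definition}
A \textbf{witness} for $f\in\F$ is a query that $f$ distinguishes and no other feature of $\F$ does. A feature is \textbf{identifiable} if it has a witness. An algorithm is \textbf{correct} if, for every data set and every crowd, it discovers all identifiable features with probability at least $2/3$.
\end{definition}

One cannot ask for more, since a homogeneous crowd that ranks a non-identifiable feature last will never name it. Let $Q_r(N)$ be the least $q$ such that some correct algorithm always uses at most $r$ rounds and $q$ queries.

\section{Arbitrary Feature Models}\label{sec:arb}

Introduce a variable $u_x$ for each example. Let $P$ be the $D$-dimensional real vector space spanned by the products of $d$ distinct variables. For $p\in P$ and $f\subseteq X$, write $p(f)$ for the value of $p$ at the indicator vector of $f$. For a query $t$, let $V_t\subseteq P$ be the span of the polynomials
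\begin{equation}\label{eq:poly}
\prod_{i=1}^{c}(u_{x_i}-u_{y_i})\prod_{i=c+1}^{d}u_{x_i},
\end{equation}
where $x_1,\dots,x_d,y_1,\dots,y_c$ range over distinct elements of $t$. Such elements exist because $d+c\le n$.

\begin{lemma}\label{lem:poly}
A set $f$ distinguishes $t$ if and only if $p(f)\ne0$ for some $p\in V_t$.
\end{lemma}
\begin{proof}
If (\ref{eq:poly}) is nonzero at $f$, then $f$ contains exactly one of $x_i,y_i$ for each $i\le c$, and contains $x_i$ for each $i>c$. So $t$ has at least $d=a$ examples in $f$ and at least $c=n-b$ outside it. Conversely, if $f$ distinguishes $t$, choose all the $x_i$ in $f$ and all the $y_i$ outside $f$.
\end{proof}

At any point in a sequence of queries, let $A$ be the sum of the spaces $V_t$ over the queries answered \none. Let $B$ be the space of all $p\in P$ that vanish at every discovered feature. By Lemma~\ref{lem:poly}, the polynomials in $A$ vanish at every feature of $\F$, so $A\subseteq B$.

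\begin{definition}
A query $t$ is \textbf{open} if $V_t\subseteq B$ and $V_t\not\subseteq A$.
\end{definition}

The first condition says that no discovered feature distinguishes $t$. Since $A$ grows and $B$ shrinks, a query that is not open never becomes open.

\begin{lemma}\label{lem:progress}
In any sequence of queries, at most $D$ are open at the moment they are answered. If no query is open, then all identifiable features have been discovered.
\end{lemma}
\begin{proof}
Let $t$ be open. If its answer is \none, then $A$ grows strictly. If its answer is $f$, then some $p\in V_t\subseteq B$ has $p(f)\ne0$, so $f$ is new and $B$ shrinks strictly. Either way $\dim B-\dim A$ decreases. It starts at $D$ and is never negative.

Now let $t$ be a witness for an undiscovered feature $f$. Then $V_t\subseteq B$. Some polynomial in $V_t$ is nonzero at $f$, while none in $A$ is. Hence $t$ is open.
\end{proof}

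\subsection{Unlimited adaptivity}

\begin{algorithm}[h]
\caption{Adaptive Span}
\begin{algorithmic}[1]
\REQUIRE Examples $X$.
\ENSURE A set of labeled features that includes every identifiable feature.
\WHILE{some query $t$ is open}
\STATE Ask $t$. If the answer is \none, add $V_t$ to $A$. Otherwise label the new feature and update $B$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Adaptive Span runs in polynomial time for fixed $n$. For triples it needs no linear algebra, because $V_{\{x,y,z\}}$ is spanned by the differences between $u_xu_y$, $u_xu_z$ and $u_yu_z$. One keeps a partition of the pairs, and merges the classes of $xy$, $xz$ and $yz$ after each \none. A triple is skipped if a known feature distinguishes it or its three pairs are in one class.

Let $\sigma(\F)$ be the number of $d$-element sets of examples that are contained in some null query.

\begin{theorem}\label{thm:inst}
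For every data set $\F$ and every crowd:
\begin{enumerate}
\item[(a)] Adaptive Span discovers all identifiable features. It asks at most $\binom Nd$ queries and wastes at most $\sigma(\F)$.
\item[(b)] Every correct algorithm wastes at least $\frac23\sigma(\F)/\binom nd$ queries in expectation.
\end{enumerate}
Moreover, some data set has $\binom{N-n+d}{d}=(1-o(1))\binom Nd$ identifiable features.
\end{theorem}

A proper binary feature tree has no null triples, so (a) recovers the bound of $M$ queries in \cite[Proposition 4.1]{zck}. Part (b) concerns algorithms that are correct on all data sets; an algorithm that is promised a tree can do better. Its proof uses the following lemma.

\begin{lemma}\label{lem:hide}
Let $g$ distinguish some null query of $\F$. Suppose that an algorithm discovers $g$ on $\F\cup\{g\}$ with probability at least $2/3$, for every crowd. Then on $\F$, for every crowd, it asks a null query distinguished by $g$ with probability at least $2/3$.
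\end{lemma}
\begin{proof}
Given a crowd for $\F$, let the crowd for $\F\cup\{g\}$ imitate it until such a query is asked. The two runs agree up to that point, and $g\notin\F$ is not named before it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inst}]
For (a), correctness and the total count follow from Lemma~\ref{lem:progress}. Each wasted query is answered \none\ and increases $\dim A$. The space $A$ lies in the span of the $\sigma(\F)$ monomials whose variables belong to a common null query.

For (b), let $g$ be a $d$-set contained in a null query. Since $d=a$, the queries that $g$ distinguishes are those that contain it, and $g$ is identifiable in $\F\cup\{g\}$. By Lemma~\ref{lem:hide}, the algorithm asks a null query containing $g$ with probability at least $2/3$. Sum over $g$, noting that a query contains $\binom nd$ such sets.

For the last claim, fix a set $Z$ of $n-d$ examples and let the features be all $d$-subsets of $X\setminus Z$. Then $f\cup Z$ is a witness for $f$.
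\end{proof}

\subsection{Limited adaptivity}

Each round on a crowdsourcing platform takes time, so one would like to use few of them. The next theorem determines what this costs.

\begin{theorem}\label{thm:rounds}
For all $r\ge1$ and $N\ge2n$,
\[ Q_r(N)=\Theta\bigl(N^{d+(n-d)/r}\bigr), \]
with constants depending only on $n$. The lower bound holds for data sets with $O(N^d)$ features, and for crowds that are homogeneous within each round, with the orders fixed in advance.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $U=\binom Nn$ and $\Lambda=(U/D)^{1/r}\ge1$. Then $D\Lambda\le N^{d+(n-d)/r}$. If $r=1$, ask every query, and if $r\ge D$, run Adaptive Span.

Otherwise put $k=\lceil 3D\Lambda/(r-1)\rceil$. In each of the first $r-1$ rounds, ask $k$ queries drawn independently and uniformly from those open at the start of the round. In the last round, ask all open queries if there are at most $D\Lambda$ of them, and otherwise give up. This uses at most $4D\Lambda+r\le5D\Lambda$ queries. Unless we give up, no query remains open and we succeed.

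Let $\rho_j$ be the fraction of the queries open at the start of round $j$ that are still open at its end. If none was open at the start, ask nothing and set $\rho_j=0$. Reveal the samples and their answers one at a time. Given the past, the probability that the next sample is open equals the fraction that is currently open, and this is at least $\rho_j$. So Lemma~\ref{lem:progress} gives
\[ k\,\E\sum_{j<r}\rho_j\le D. \]
By Markov's inequality, $\sum_{j<r}\rho_j\le(r-1)/\Lambda$ with probability at least $2/3$. In that case the AM--GM inequality shows that the number of open queries before the last round is $U\prod_{j<r}\rho_j\le U\Lambda^{1-r}=D\Lambda$.
\end{proof}

For the lower bound we hide a single witness behind $r-1$ random colorings of the examples. In round $j$ the crowd is willing to reveal the first $j$ colorings. A few queries in that round pass all $j$ of them by luck, and the crowd must answer these without revealing the next coloring. It does so with very small features, almost all of which say nothing about the witness.

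\begin{proof}[Proof of the lower bound]
Let $y=(N/n)^{1/r}$. If $y<2n$, then $N^{(n-d)/r}=O(1)$ and the bound follows from the last claim of Theorem~\ref{thm:inst}. Otherwise choose a prime $L\in[y/2,y]$, so that $L\ge n$. Put
\[ s=\lfloor N/(nL^{r-1})\rfloor\ge L,\qquad \nu=L^{r-1}s\ge N/(2n). \]

\emph{The data set.} Fix disjoint parts $X_1,\dots,X_n\subseteq X$ of size $\nu$, and let $X_0$ be the remainder. A \emph{transversal} has one example from each of $X_1,\dots,X_n$, and a \emph{partial transversal} is a subset of a transversal. For each $i\in[n]$, choose an independent uniformly random bijection $X_i\to\mathbb F_L^{r-1}\times[s]$. For $j<r$, call the $j$th coordinate of an example its $j$th \emph{color}.

Let $C\subseteq\mathbb F_L^n$ be the Reed--Solomon code formed by evaluating the polynomials of degree less than $d$ at $n$ distinct points. Any values in any $d$ positions extend to exactly one codeword. A transversal is \emph{consistent} if, for each $j<r$, its $j$th colors form a codeword. There are $\nu^ds^{n-d}$ consistent transversals, and each partial transversal of size $d$ lies in exactly $s^{n-d}$ of them. Choose a consistent transversal $t^*$ uniformly at random. There are three kinds of features.
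\begin{itemize}
\item For each $j<r$, each $w\in C$ and each $I\subseteq[n]$ with $|I|=b+1$, there is a \emph{color feature of level $j$}, namely $\bigcup_{i\in I}\{x\in X_i: x\text{ has $j$th color }w_i\}$.
\item Every $d$-subset of $X$ that is not contained in $t^*$ is a \emph{small feature}.
\item The \emph{target} is $f^*=t^*\cap(X_1\cup\dots\cup X_d)$.
\end{itemize}
There are $O(N^d)$ features, since $(r-1)L^d\le L^{rd}\le N^d$. Distinct codewords agree in fewer than $d$ positions. So a color feature meets $t^*$ either in $b+1$ examples or in fewer than $d$. A small feature also meets $t^*$ in fewer than $d$ examples. Hence $t^*$ is a witness for $f^*$.

\emph{The crowd.} Fix an order on the $d$-subsets of $X$ in which the partial transversals come last. Let $S(t)$ be the first $d$-subset of a query $t$. In round $j$ the crowd ranks the color features of level at most $j$ first, in a fixed order of their indices. Next come the small features in the order just fixed, then $f^*$, and then the remaining features. Every query other than $t^*$ contains a small feature, so $f^*$ is named only if $t^*$ is asked.

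Take an algorithm with $r$ rounds and at most $q$ queries, and fix its random choices. Define its \emph{ideal run} as follows. A query $t$ in round $j$ receives the first color feature of level at most $j$ that distinguishes it, and receives $S(t)$ if there is none. We stop this run if it would exceed $q$ queries. The ideal run depends on the colors but not otherwise on $t^*$. Its queries in round $j$ depend only on the first $j-1$ colors.

Call a query $t$ in round $j<r$ of the ideal run \emph{lucky} if no color feature of level at most $j$ distinguishes it and $S(t)$ is a partial transversal. We claim that, given the first $j-1$ colors, each query $t$ of round $j$ is lucky with probability at most $L^{d-n}$. Under this conditioning, each part is divided into cells according to its earlier colors. The $j$th colors form a uniformly random balanced coloring of each cell, independently across cells. There are three cases.
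\begin{enumerate}
\item Suppose $t$ is a transversal. Its $j$th colors form a uniformly random word $v\in\mathbb F_L^n$. If $v\notin C$, let $w$ be the codeword that agrees with $v$ on $[d]$. Choose $I$ of size $b+1$ containing $[d]$ and a position where $v$ and $w$ differ; this is possible since $d\le b<n$. The corresponding color feature meets $t$ in at least $d$ and at most $b$ examples, so $t$ is not lucky. Finally, $\Pr[v\in C]=L^{d-n}$.
\item Suppose $t$ meets $X_0$, or $d\ge2$ and $t$ has two examples in one part. Then some $d$-subset of $t$ is not a partial transversal. Hence neither is $S(t)$, and $t$ is not lucky.
\item In the remaining case $d=1$ and $t$ avoids $X_0$. Then $b=n-1$, and the color features of level $j$ are the $j$th color classes. So $t$ is lucky only if its examples all have the same $j$th color. Colors within a cell are sampled without replacement, so this has probability at most $L\cdot L^{-n}$.
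\end{enumerate}
This proves the claim. The expected number of lucky queries is therefore at most $qL^{d-n}$.

Given all the colors, a partial transversal of size $d$ lies in $t^*$ with probability $\nu^{-d}$. So the probability that some lucky query has $S(t)\subseteq t^*$ is at most $qL^{d-n}\nu^{-d}$. Outside this event the real run agrees with the ideal run for $r-1$ rounds. It has then not found $f^*$, and it submits the same last round. The last round of the ideal run contains $t^*$ with probability at most $q/(\nu^ds^{n-d})$. Since $s\ge L$, the algorithm discovers $f^*$ with probability at most
\[ \frac{2q}{\nu^dL^{n-d}}. \]
This remains true after averaging over its random choices. A correct algorithm therefore has $q\ge\nu^dL^{n-d}/3=\Omega(N^{d+(n-d)/r})$.
\end{proof}

\section{Robust features}\label{sec:robust}

The lower bounds above hide features that hold for very few examples. In practice one may be content to miss these. In this section, which concerns 2/3 queries, we ask only for features with broader support in the data.

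\begin{definition}
A feature is \textbf{$m$-robust} if it has $m$ pairwise disjoint witnesses. An algorithm is \textbf{$m$-correct} if, for every data set and crowd, it discovers all $m$-robust features with probability at least $2/3$.
\end{definition}

For instance, a feature is $m$-robust if it still has a witness after any $3(m-1)$ examples are deleted. We assume $1\le m\le N/3$.

\begin{algorithm}[h]
\caption{Anchored Triple}
\begin{algorithmic}[1]
\REQUIRE Examples $X$ and parameters $m,\delta$.
\FOR{$\lceil\frac N{2m}\ln\frac{N^2}\delta\rceil$ iterations}
\STATE Choose a uniformly random \emph{anchor} $x$. Let $G$ be the empty graph on $X\setminus\{x\}$.
\WHILE{there are $y,z$ in different components of $G$ such that no discovered feature distinguishes $\{x,y,z\}$}
\STATE Ask $\{x,y,z\}$. If the answer is \none, add the edge $yz$ to $G$. Otherwise label the new feature.
\ENDWHILE
\ENDFOR
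\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:anchor}
For every data set and crowd, Anchored Triple discovers all $m$-robust features with probability at least $1-\delta$. It wastes $O\bigl(\frac{N^2}m\log\frac N\delta\bigr)$ queries.
\end{theorem}
\begin{proof}
Each wasted query joins two components, so there are fewer than $N$ per anchor.

Suppose the anchor $x$ belongs to $f$ and to a witness $\{x,y,z\}$ for $f$. Exactly one of $y,z$ is in $f$. An edge $y'z'$ is added only when $f$ does not distinguish $\{x,y',z'\}$, that is, when $f$ contains both or neither of $y',z'$. So $y$ and $z$ are never connected, and the inner loop cannot end before $f$ is discovered.

An $m$-robust feature has at least $2m$ such anchors, so it is missed with probability at most $\delta/N^2$. By Theorem~\ref{thm:inst}(a) there are at most $\binom N2$ identifiable features, and a union bound finishes the proof.
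\end{proof}

This bound is nearly tight, even when there are very few features.

\begin{theorem}\label{thm:rs}
Let $0<\eta<1$. For all large $N$ and all $m\le N^{1-\eta}$, there is a data set with $O_\eta(\log N)$ features on which every $m$-correct algorithm wastes $\Omega_\eta(N^{2-\eta}/m)$ queries in expectation.
\end{theorem}

To interpret this, take $m=\lfloor N^{1-\eta}\rfloor$ and $\varepsilon=m/N$. The cost is $\Omega_\eta(N)$, while $M/\varepsilon=O_\eta(N^\eta\log N)$. As $\eta$ is arbitrary, no algorithm has cost polynomial in $M$ and $1/\varepsilon$. The bounds of \cite{zck} that depend on $M$ alone therefore cannot be extended to arbitrary features.

We can nevertheless describe the data sets on which the cost is small. For a set $H$ of triples, call $g\subseteq X$ an \emph{$(H,m)$-candidate} if it distinguishes at least $m$ pairwise disjoint triples of $H$. Define $T(H,m)$ by
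\[ \frac1{T(H,m)}=\max_\pi\ \min_g\ \Pr_{t\sim\pi}[g\text{ distinguishes }t], \]
where $\pi$ ranges over distributions on $H$ and $g$ over candidates. Set $T(H,m)=0$ if there is no candidate. Let $\Nul$ be the set of null triples of the data set.

\begin{theorem}\label{thm:univ}
On every data set and for every crowd, an $m$-correct algorithm wastes at least $\frac23T(\Nul,m)$ queries in expectation. Conversely, there is an algorithm, given only $X$, $m$ and $\delta$, that with probability at least $1-\delta$ discovers all $m$-robust features and stops after
\[ O\Bigl((M+1)\bigl(1+T(\Nul,m/2)\bigr)\log\tfrac{M+2}\delta\Bigr) \]
queries.
\end{theorem}

Up to a factor of two in $m$, this algorithm uses polynomially many queries in $M$ whenever any correct algorithm does. We do not claim that it runs in polynomial time. Sparse data give one case in which it uses few queries, however the features depend on each other.

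\begin{proposition}\label{prop:sparse}
If every example has at most $s$ features, then $T(\Nul,\varepsilon N)\le(54^s/\varepsilon)^3$.
\end{proposition}

Thus for $s=O(\log M)$, all $\varepsilon N$-robust features can be found with a number of queries polynomial in $M$ and $1/\varepsilon$. The last three results are proved in Appendix~\ref{app:robust}.

\section{Salient features}\label{sec:sal}

When there are many features, few may be identifiable, yet a diverse crowd can still name many of them. We return to general queries and model such a crowd by Luce's rule. Each feature has a salience $w_f>0$. Let $W(t)$ be the total salience of the features that distinguish $t$. Each time $t$ is asked, a distinguishing feature $f$ is named with probability $w_f/W(t)$, independently of the past. Equal weights give the heterogeneous crowd of \cite{zck}, and widely separated weights approach a homogeneous one.

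\begin{definition}
A feature is \textbf{$\gamma$-elicitable} if some query returns it with probability at least $\gamma$. An algorithm has \textbf{$\kappa$-accurate ratings} if, on discovering $f$, it learns a number $\hat w_f\in[w_f,\kappa w_f]$.
\end{definition}

Let $\hat W(t)$ be the total rating of the discovered features that distinguish $t$. The next algorithm always asks where the known features are least distracting.

\begin{algorithm}[h]
\caption{Least Salient First}
\begin{algorithmic}[1]
\REQUIRE Examples $X$ and parameters $\gamma,\kappa,\delta$.
\STATE Set $A=\{0\}$ and $i=1$.
\WHILE{some query $t$ has $V_t\not\subseteq A$}
\STATE Choose such a $t$ with $\hat W(t)$ as small as possible.
\STATE (Trial $i$.) Ask $t$ up to $\lceil\frac\kappa\gamma\ln\frac{2i^2}\delta\rceil$ times, stopping at the first new feature.
\STATE If a new feature appeared, label and rate it. Otherwise \emph{accept} $t$ and add $V_t$ to $A$. Increase $i$.
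\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:luce}
With $\kappa$-accurate ratings, Least Salient First discovers every $\gamma$-elicitable feature with probability at least $1-\delta$. It uses $O\bigl(\frac\kappa\gamma(M+N^d)\log\frac{M+N}\delta\bigr)$ queries.
\end{theorem}
\begin{proof}
Each trial discovers a feature or increases $\dim A$, so there are at most $M+D$ trials. Call a trial \emph{promising} if, when it starts, its query returns a new feature with probability at least $\gamma/\kappa$. The probability that some promising trial ends in acceptance is at most $\sum_i\delta/(2i^2)<\delta$.

Suppose that $f$ is never discovered, although it distinguishes a query $t_0$ with $w_f\ge\gamma W(t_0)$. At the end $V_{t_0}\subseteq A$. So by Lemma~\ref{lem:poly}, $f$ distinguishes some accepted query. Let $t$ be the first such query to be accepted. At the start of that trial every polynomial in $A$ vanished at $f$, so $t_0$ could have been chosen instead. If $W'$ is the total salience of the features known at that time that distinguish $t$, then
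\[ W'\le\hat W(t)\le\hat W(t_0)\le\kappa\,(W(t_0)-w_f). \]
Hence $t$ returned a new feature with probability at least $w_f/(w_f+W')\ge\gamma/\kappa$. So a promising trial ended in acceptance.
\end{proof}

Both the term $N^d/\gamma$ and the ratings are necessary. The proof is in Appendix~\ref{app:sal}.

\begin{proposition}\label{prop:luce}
Consider algorithms that discover all $\gamma$-elicitable features with probability at least $2/3$, and let $N$ be large.
\begin{enumerate}
\item[(a)] For $\gamma\le1/2$, they need $\Omega(N^d/\gamma)$ queries in the worst case, even with exact ratings and $M=O(\log N)$.
\item[(b)] Without ratings, they need $\Omega(N^3)$ 2/3 queries in the worst case, even for $\gamma=1/2$ and $M\le N$.
\end{enumerate}
\end{proposition}

\section{Other types of queries}\label{sec:other}

An $\ell$--$k$ \emph{left-right} query \cite{ph,zck} shows disjoint sets $L,R$ with $|L|\le\ell$ and $|R|\le k$. It asks for a feature that contains $L$ and avoids $R$. Witnesses and correctness are defined as before. Three 2--1 queries simulate a 2/3 query, and left-right queries can identify features that 2/3 queries cannot \cite{zck}. Finding all of those features is much more expensive, and in the worst case adaptivity saves only a constant factor.

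\begin{proposition}
For fixed $\ell,k\ge1$, there is a data set with $O(N^{\max(\ell,k)})$ features on which every correct algorithm using $\ell$--$k$ queries wastes $\Omega(N^{\ell+k})$ queries in expectation.
\end{proposition}
\begin{proof}
Partition $X$ into nearly equal parts $X_1,\dots,X_\ell,Y_1,\dots,Y_k$. Take as features all sets of size at most $\ell$ that miss some $X_i$, and the complements of all sets of size at most $k$ that miss some $Y_j$.

If $L$ misses some $X_i$, then $L$ is a valid answer to $(L,R)$. If $R$ misses some $Y_j$, then $X\setminus R$ is valid. In the remaining queries, $L$ has one example from each $X_i$ and $R$ has one from each $Y_j$. These $\Omega(N^{\ell+k})$ queries are null, because every feature misses some $X_i$ or contains some $Y_j$.

For each null query $(L,R)$, the set $L\cup(\bigcup_jY_j\setminus R)$ is a valid answer to it and to no other null query. By the argument of Lemma~\ref{lem:hide}, each null query is asked with probability at least $2/3$.
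\end{proof}

With four examples on the screen, for instance, fixing the split into two pairs leads to a cost of $\Theta(N^4)$. Letting the worker choose the split leads to $\Theta(N^2)$.

\section{Discussion}

Adaptivity helps feature discovery even when the features have no structure. It reduces the cost of 2/3 queries from $N^3$ to $N^2$, and Theorem~\ref{thm:rounds} gives the value of each additional round. The analysis also suggests three changes to practice: draw inferences from \none\ answers, hold one example fixed across comparisons, and rate the salience of features when labeling them. We have not tested these with real workers.

Several questions remain. For $r\ge3$, our lower bound uses a different order of salience in different rounds, and fewer rounds might suffice if the crowd never changes. It also uses $\Theta(N^d)$ features, and we have not determined the dependence on rounds for much smaller $M$. Finally, we have assumed that labels are correct, and we do not know whether Theorem~\ref{thm:univ} can be achieved in polynomial time.

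\appendix
\section{Analysis of robust features}\label{app:robust}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
We use the following consequence of the construction of Ruzsa and Szemer\'edi \cite{rs}. For every $\theta>0$ there is a bipartite graph $G_0$, with sides $Y_1,Y_2$ of some common size $v\ge2$, whose edges are partitioned into at least $v^{1-\theta}$ induced matchings of at least $v^{1-\theta}$ edges each.

Take $\theta=\eta/2$, $h=\lfloor\log_v(N/3)\rfloor$ and $\nu=v^h\ge N/(3v)$. Split $X$ into $X_1=Y_1^h$, $X_2=Y_2^h$ and a remainder $X_3$ of size at least $N/3$. Let $G$ join $x\in X_1$ to $y\in X_2$ when $x_jy_j\in G_0$ for every $j$. Products of the matchings of $G_0$ partition $G$ into at least $\nu^{1-\theta}$ induced matchings. For large $N$, each has at least $\nu^{1-\theta}\ge m$ edges. Cutting them into pieces gives at least $\nu^{2-\eta}/(2m)$ edge-disjoint induced matchings with exactly $m$ edges.

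Number the examples of each part in binary, and take these $O_\eta(\log N)$ features:
\begin{itemize}
\item the three parts;
\item for each part, bit position and bit value, the examples of that part with that bit value;
\item for each $j\le h$ and $\alpha\in Y_1$, the set $\{x\in X_1:x_j=\alpha\}\cup\{y\in X_2:\alpha y_j\notin G_0\}$.
\end{itemize}
A triple with exactly two examples in one part is distinguished by that part. A triple inside one part is distinguished by a bit feature, since some bit is not constant on it. A triple $(x,y,z)\in X_1\times X_2\times X_3$ can be distinguished only by a feature of the third kind, and this happens exactly when $xy\notin G$. So the null triples are the sets $\{x,y,z\}$ with $xy\in G$ and $z\in X_3$.

Let $g$ be the vertex set of one of the pieces. Since the piece is induced, $g$ distinguishes a null triple $\{x,y,z\}$ exactly when $xy$ belongs to the piece. As $|X_3|\ge m$, the set $g$ is $m$-robust in $\F\cup\{g\}$. Each null triple is distinguished by at most one such $g$. Summing Lemma~\ref{lem:hide} over the pieces gives at least $\nu^{2-\eta}/(3m)$ null queries in expectation.
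\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
For the lower bound, let $e_t$ be the expected number of times that the null triple $t$ is asked. We may assume that all $e_t$ are finite and that there is an $(\Nul,m)$-candidate. Each candidate $g$ is $m$-robust in $\F\cup\{g\}$. By Lemma~\ref{lem:hide}, the sum of $e_t$ over the triples that $g$ distinguishes is at least $2/3$. Taking $\pi$ proportional to $e$ gives $\sum_te_t\ge\frac23T(\Nul,m)$.

The algorithm works in phases. In phase $i$, let $\ell=\lceil4\ln(4i^2/\delta)\rceil$, and let $H\supseteq\Nul$ be the set of triples that no discovered feature distinguishes. Every undiscovered $m$-robust feature is an $(H,m)$-candidate. If there is no candidate, stop.

Otherwise let $T=T(H,m)\ge1$, and let $\pi$ attain the maximum in its definition. By the minimax theorem, there is a distribution $\mu$ on candidates under which each triple of $H$ is distinguished with probability at most $1/T$. For each candidate, fix $m$ disjoint triples of $H$ that it distinguishes. Let $\rho$ be the distribution obtained by drawing a candidate from $\mu$ and then one of its $m$ triples uniformly. The phase has two steps:
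\begin{enumerate}
\item Ask $\ell$ independent samples from $\rho$.
\item Ask $\lceil T\ell\rceil$ independent samples from $\pi$.
\end{enumerate}
As soon as a feature is returned, start the next phase. If both steps return only \none, stop. Any returned feature is new, so there are at most $M+1$ phases.

Say that the phase \emph{fails} if $\rho(\Nul)<3/4$ and Step 1 finds nothing, or if some $m$-robust feature is undiscovered and Step 2 finds nothing. This has probability at most $(3/4)^\ell+e^{-\ell}\le\delta/(2i^2)$. So with probability at least $1-\delta$ no phase fails. In that case all $m$-robust features are found, and Step 2 is reached only when $\rho(\Nul)\ge3/4$.

It remains to bound $T$ when $\rho(\Nul)\ge3/4$. By Markov's inequality, with probability at least $1/2$ a candidate drawn from $\mu$ has at least $m/2$ of its triples in $\Nul$. Conditioning on this event gives a distribution on $(\Nul,m/2)$-candidates under which each null triple is distinguished with probability at most $2/T$. Hence $T\le2T(\Nul,m/2)$, and the bound on the number of queries follows.
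\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Let $F(x)$ be the set of features of $x$. A triple is null exactly when the pairwise intersections of its three feature sets are equal. Call this common intersection $K$ its \emph{kernel}, and call $F(x)\setminus K$ the \emph{petal} of $x$. Let $N_K$ be the number of examples with $F(x)\supseteq K$, so that $\sum_KN_K\le2^sN$.

Draw a uniform example $x$, a uniform subset $K$ of $F(x)$, and two independent uniform examples $y,z$ among those whose features include $K$. An ordered null triple with kernel $K$ is drawn with probability at least $1/(2^sNN_K^2)$.

Let $g$ be a candidate. Take at least $\varepsilon N$ disjoint null triples that it distinguishes, each ordered so that its third example is outside $g$. Color the features independently and uniformly with the colors $1,2,3$. Call one of these triples \emph{good} if its $i$th petal has only color $i$, for $i=1,2,3$. Its petals are disjoint, so this has probability at least $27^{-s}$. Fix a coloring with at least $27^{-s}\varepsilon N$ good triples, and let $m_K$ count those with kernel $K$.

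Take any three good triples with kernel $K$, not necessarily different. Combine the first example of the first, the second example of the second, and the third example of the third. These examples are distinct and their petals are disjoint. So they form a null triple with kernel $K$, and $g$ distinguishes it. By H\"older's inequality, the probability of drawing a null triple that $g$ distinguishes is therefore at least
\[ \frac1{2^sN}\sum_{K:\,m_K>0}\frac{m_K^3}{N_K^2}\ \ge\ \frac{(\sum_Km_K)^3}{2^sN\,(\sum_KN_K)^2}\ \ge\ \Bigl(\frac\varepsilon{54^s}\Bigr)^3. \]
Conditioning on drawing a null triple gives the required distribution $\pi$.
\end{proof}

\section{Analysis of salient features}\label{app:sal}

\begin{proof}[Proof of Proposition~\ref{prop:luce}]
For (a), put $\beta=2^{-n-1}$. A uniformly random subset of $X$ distinguishes a given query with probability at least $2\beta$. By Chernoff's bound and a union bound, there is a family $\F$ of $M_0=O(\log N)$ sets, each of size greater than $d$, such that every query is distinguished by at least $\beta M_0$ of them. Give each of them salience $1$, and add a uniformly random $d$-set $g$ with salience $2\gamma M_0$.

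A query containing $g$ returns it with probability between $2\gamma/(1+2\gamma)\ge\gamma$ and $2\gamma/\beta$. No other query returns it. Conditional on not being $g$, an answer has the same distribution as on $\F$. So the run can be coupled with a run on $\F$ until $g$ is named, and $q$ queries discover $g$ with probability at most $q\,(2\gamma/\beta)\binom nd/\binom Nd$.

For (b), split $X$ into nearly equal parts $X_1,X_2,X_3$, and choose $t^*=(x^*,y^*,z^*)$ uniformly from their product. Let $\lambda$ be large. The three parts are features of salience $\lambda^2$. For each $y\in X_2$, the set $g_y=X_1\cup\{y\}$ is a feature of salience $\lambda$, except that $g_{y^*}$ has salience $1$. Finally, $f=\{x^*,z^*\}$ is a feature of salience $1$. Only $f$ and $g_{y^*}$ distinguish $t^*$, so $f$ is $\frac12$-elicitable.

A triple inside one part is null. A triple with exactly two examples in one part returns that part with probability $1-O(N/\lambda)$. A triple $(x,y,z)\in X_1\times X_2\times X_3$ other than $t^*$ returns $g_y$ with probability $1-O(1/\lambda)$. None of these answers depends on $t^*$. So $q$ queries discover $f$ with probability at most $q/\lfloor N/3\rfloor^3+O(qN/\lambda)$. Taking $\lambda$ large enough gives $q=\Omega(N^3)$.
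\end{proof}

\end{document}
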